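\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\bS{{\mathbb S}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}
\def\bnu{{\boldsymbol\nu}}
\def\Ent{{\rm Ent}}
\def\Inf{{\rm Inf}}

\begin{document}

\centerline{\Large The infinite multi-line Hammersley process}
\centerline{\Large is deterministic}

\vskip1truecm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
We study the Hammersley-Aldous-Diaconis process (HAD) on $\Z$ and on $\R$.
A Poisson process of marks governs a stationary trajectory of density
$\rho$, whose \emph{dual points} are again Poisson. Iteration gives a
\emph{multi-line process} with lines indexed by $\Z$, which are independent at
any fixed time. We prove that the lines at a single time determine all the
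marks, past and future, and we express the inverse map through $M/M/1$
queues. Hence the passage to dual points is a Bernoulli shift and the infinite
multi-line process is deterministic. The dual point maps of different
densities commute, and time translation is a limit of their powers. On $\Z$ the
Poisson law need not be assumed. Suppose a multi-line HAD evolution starts from
an i.i.d.\ field, is invariant in law under shifts of the sites and of the
lines, has no simultaneous marks on a line, and has finite mean mark intensity
and current. Then it is a time change of the deterministic one. This gives a
converse to Burke's theorem in space and time. We also obtain a bijection between
the marks of the HAD process on $\Z$ and those of a long range exclusion process
which preserves the stationary multiclass configuration, and we recover the marks
of a sequential TASEP in discrete time. The continuous-time TASEP is not covered.

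\medskip
\noindent{\bf MSC-class} 60K35 60K25 37A35 82C22

\section{Introduction}

By Burke's theorem, a stationary $M/M/1$ queue turns Poisson arrivals into
Poisson departures. The \emph{Hammersley-Aldous-Diaconis process} (HAD)
\cite{AD} satisfies a version of this theorem in space and time. It was found by
Cator and Groeneboom \cite{CG} for the process on $\R$, and extended by Ferrari
and Martin \cite{FM} to the process on $\Z$ and to the totally asymmetric simple
exclusion process (TASEP). In \cite{FM,FM-had} it is applied finitely many times,
to construct the invariant measures of multiclass processes. Here we ask what
happens when it is applied infinitely many times.

Let $\bS$ be $\Z$ or $\R$. The HAD process on $\bS$ is governed by a rate one
Poisson process $\omega$ of \emph{marks} in $\bS\times\R$. A mark $(x,t)$ brings
to $x$, at time $t$, the nearest particle at or to the left of $x$. The
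space-time point which that particle leaves is the \emph{dual point} of the mark.
For each density $\rho$ the marks determine a stationary trajectory
$H_\rho(\omega)$. Its dual points form another Poisson process
$\Delta_\rho\omega$, and the map $\Delta_\rho$ is invertible. The trajectories
\[
\alpha^k=H_\rho(\Delta_\rho^k\omega),\qquad k\in\Z,
\]
are the lines of the \emph{infinite multi-line process}. At time $0$ they are
independent Bernoulli (on $\Z$) or Poisson (on $\R$) configurations. On $\R$ they
are related in the same way as the layers of the polynuclear growth model
\cite{PS}.

One might expect much of $\omega$ to be invisible in these configurations. For
instance, $\Delta_\rho$ hands on the time coordinate of every mark unchanged. Our
first result is that nothing is lost. \emph{The configurations
$(\alpha^k_0,k\ge0)$ determine all the marks before time $0$, and
$(\alpha^k_0,k<0)$ determine all the marks after time $0$} (Theorem \ref{main}).
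So $\Delta_\rho$ is a Bernoulli shift, with the stationary particle configuration
as an independent generator. Any finite number of consecutive lines form a Markov
process with Poisson jumps, but the whole family moves deterministically.

Our second result, for $\bS=\Z$, says that this is the only way in which an
i.i.d.\ field can move. Take any family of HAD trajectories, each governed by the
dual points of the previous one and starting from independent Bernoulli
configurations. Assume that its law is invariant under shifts of the sites and of
the lines, that no two marks of a line are simultaneous, and that the mean
intensity and current are finite. Nothing else is assumed about the marks or
about their dependence on the initial field. \emph{Then, up to a change of time,
the marks are those prescribed by the initial field} (Theorem \ref{rigid}). It
follows that, under the same regularity conditions, Poisson processes are the
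only space-ergodic fixed points in the space-time Burke theorem (Corollary
\ref{converse}). For queues in one dimension, uniqueness and attractiveness of
the Poisson fixed point are due to Anantharam \cite{An} and to Mountford and
Prabhakar \cite{MP}.

The maps $\Delta_\rho$ commute, and $\Delta_\sigma^{\lfloor t/\sigma\rfloor}$
converges to a translation of time as $\sigma\to0$ (Theorem \ref{commute}). This
gives a pathwise reason for two different dynamics to share their multiclass
invariant measures. On $\Z$, the HAD process and the long range exclusion process
with jumps to the right are two commuting flows on one probability space, and they
carry the same multiclass configuration (Theorem \ref{lrep}). We also recover the
marks of a sequential TASEP in discrete time (Theorem \ref{tasep}). We have not
been able to do so for the TASEP in continuous time.

The closest earlier results concern infinite versions of the Robinson-Schensted
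correspondence. Romik and \'Sniady \cite{RS} recover a sequence of independent
uniform variables from its recording tableau. Dauvergne and Vir\'ag \cite{DV}
recover the directed landscape in a half-plane from a sequence of independent
Brownian motions. Theorem \ref{main} is a counterpart of their result for a
particle system. We borrow from them the idea of changing the density of all the
lines by queueing maps (their \emph{Busemann shear}) and then sending the
parameter to an extreme value. They identify the limit through the geometry of
large families of disjoint optimal paths. We use instead the observation that a
line of low density releases the marks in a bounded window in the order in which
it received them. Together with an entropy estimate, this argument works when the
law of the marks is unknown. We know of no earlier result of the type of Theorem
\ref{rigid}.

Section \ref{squeues} contains what we need about queues in tandem. In Section
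\ref{shad} we recover the marks of the HAD process and prove the commutation
relations. Section \ref{sburke} gives the converse to Burke's theorem, and
Section \ref{sother} treats the exclusion processes.

\section{Queues in tandem}
\label{squeues}

A \emph{window} is a bounded interval $I\subset\bS$ of positive (counting or
Lebesgue) measure $|I|$. A \emph{configuration} $\eta$ is a locally finite subset
of $\bS$, unbounded in both directions. We also regard it as a counting measure.
It has \emph{density} $\rho$ if $\eta(0,x]/x$ and $\eta(-x,0]/x$ tend to $\rho$
as $x\to\infty$. We write $\nu^\rho$ for the Bernoulli product measure on $\Z$
($0<\rho<1$) or the Poisson law on $\R$ ($\rho>0$). The law of an i.i.d.\
sequence of such configurations, indexed by $\Z$, is $\bnu^\rho$. Let
\[
\ell(\eta,x)=\max\{y\in\eta:\ y\le x\},
\]
and let $A_x\eta$ be obtained from $\eta$ by moving the particle at
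$\ell(\eta,x)$ to $x$.

\subsection{One queue}

Let the arrivals $a$ and the services $s$ be configurations with densities
$0<\sigma<\rho$. The queue length $Z$ and the departures $d=D(a,s)$ are given by
\begin{gather}
Z(x)=\max_{y\le x}\big\{a(y,x]-s(y,x]\big\},\label{Zdef}\\
Z(x)-Z(y)=a(y,x]-d(y,x].\label{ddef}
\end{gather}
They satisfy
\begin{equation}
\label{skor}
d\subset s,\qquad Z\ge0,\qquad Z=0\ \text{ on }s\setminus d.
\end{equation}
Conversely, suppose that $d$ and $Z$ satisfy \eqref{ddef} and \eqref{skor}, and
that $s\setminus d$ is unbounded below. Then $Z(x)\ge a(y,x]-s(y,x]$, with equality
at the last point $y\le x$ of $s\setminus d$. So \eqref{Zdef} holds and $d=D(a,s)$.

The points of $s\setminus d$ are the \emph{unused services}. None of them is an
arrival, so $R(a,s)=a+s-d$ is a configuration. Since $Z(x)=o(|x|)$, the densities
of $D(a,s)$ and $R(a,s)$ are $\sigma$ and $\rho$. We use Burke's theorem in the
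following form, which expresses the reversibility of the queue; see \cite{OY} for
$\R$ and \cite{KOR} for $\Z$.

\begin{propos}
\label{burke}
If $(a,s)$ has law $\nu^\sigma\times\nu^\rho$, then so has $(D(a,s),R(a,s))$. The
queue length $Z(0)$ is independent of the departures in $(-\infty,0]$. Its mean
$q(\sigma)$ is $\sigma(1-\rho)/(\rho-\sigma)$ on $\Z$ and $\sigma/(\rho-\sigma)$
on $\R$.
\end{propos}

Next we follow a single mark through the queue. The identity for $D$ below is the
one used in \cite{FM,FM-had}. The full statement is a form of the Yang-Baxter
relation; for the link between these queues and the combinatorial $R$-matrix see
\cite{KMO}.

\begin{propos}
\label{jump}
Let $d=D(a,s)$, $r=R(a,s)$ and $x\in\bS$. Put $x'=\ell(s,x)$, $x''=\ell(a,x')$
and $y=\ell(d,x)$. Then $x''\le y\le x'\le x$, $\ \ell(r,y)=x''$, and
\[
D(A_{x'}a,A_xs)=A_xd,\qquad R(A_{x'}a,A_xs)=A_yr.
\]
\end{propos}

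\begin{proof}
The first service at or after $x''$ is used and is at most $x'$. Hence
$x''\le y\le x'$. There is a departure at $y$ and no arrival in $(x'',x']$, so
$Z\ge1$ on $[x'',y)$. Thus $(x'',y]$ contains neither an arrival nor an unused
service, which gives $\ell(r,y)=x''$.

The function $Z'=Z-\one_{[x'',y)}+\one_{[x',x)}$ is nonnegative and satisfies
\eqref{ddef} with arrivals $A_{x'}a$ and departures $A_xd$. Also
$A_xd\subset A_xs$, because $x'\in d$ only if $y=x'$. If $y=x'$, then
$A_xs\setminus A_xd=s\setminus d$, and this set misses $[x',x)$. If $y<x'$, then
$y$ replaces $x'$ in this set, and $Z'(y)=Z(y)=Z(x')=0$. In both cases
\eqref{skor} holds, which proves the identity for $D$. The identity for $R$ follows
by subtraction.
\end{proof}

\subsection{Infinitely many queues}

Let $(s^k)$ have law $\bnu^\rho$. Write $D_K(a)$ for the output when the arrivals
$a$ pass through the servers $s^{K-1},\dots,s^0$ in this order. We need a version
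of the attractiveness theorem of \cite{MP} in which the arrivals may depend on the
services. The proof uses the comparison of exit points familiar from last passage
percolation; see for example \cite{CP}.

\begin{propos}
\label{forget}
Let $0<\sigma<\rho$. Let $(a_K)$ and $(a'_K)$ be two sequences of random
configurations of density $\sigma$, depending on the services in any way. Suppose
that the laws of $a_K$ and of $a_K'$ do not depend on $K$. Then on every window,
$D_K(a_K)$ and $D_K(a'_K)$ agree with probability tending to $1$.
\end{propos}

\begin{proof}
Define $g_a$ by $g_a(0)=0$ and $g_a(x)-g_a(y)=a(y,x]$. By \eqref{Zdef} and
\eqref{ddef}, the increments of
\[
G_a(x)=\min_{y\le x}\{g_a(y)+W(y,x)\},\qquad
W(y,x)=\min_{y=y_K\le\dots\le y_0=x}\ \sum_{k=0}^{K-1}s^k(y_{k+1},y_k],
\]
count the points of $D_K(a)$, and $-G_a(0)$ is the sum of the $K$ queue lengths at
$0$. Call a minimizing $y$ an \emph{exit point} for $(a,x)$. For such a $y$ and any
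other input $b$,
\begin{equation}
\label{exit}
G_b(x)-G_a(x)\le g_b(y)-g_a(y).
\end{equation}

Fix a window $I$. The error terms below are in probability, uniformly in $x\in I$
and in $y$. Since the law of $a_K$ is fixed, $g_{a_K}(y)=\sigma y+o(K+|y|)$. For
$\theta<\rho$ let $e_\theta$ have law $\nu^\theta$, independently of the services.
With this input the $K$ queue lengths at $0$ are i.i.d.\ by Proposition
\ref{burke}. The output is contained in $s^0$, so
$G_{e_\theta}(x)=-Kq(\theta)+o(K)$. Taking $a=e_\sigma$ and $b=e_\theta$ in
\eqref{exit} gives
\begin{equation}
\label{exit2}
K\big(q(\sigma)-q(\theta)\big)\le(\theta-\sigma)y+o(K+|y|).
\end{equation}
Using values of $\theta$ just above and just below $\sigma$, we see that the exit
points of $e_\sigma$ are $-Kq'(\sigma)+o(K)$. Then \eqref{exit} with $a=e_\sigma$
and $b=a_K$ gives $G_{a_K}(x)\le-Kq(\sigma)+o(K)$. Consequently \eqref{exit2} holds
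for the exit points of $a_K$ as well, and they too are $-Kq'(\sigma)+o(K)$.

For $y\le y'\le x\le x'$ we have $W(y,x)+W(y',x')\le W(y,x')+W(y',x)$, by taking the
termwise minimum and maximum of two optimal sequences. So if some exit point for
$(a,x')$ is at most some exit point for $(b,x)$, then
\[
G_b(x')-G_b(x)\le G_a(x')-G_a(x).
\]
Now $q'$ is strictly increasing. Applying the above in a slightly larger window, we
find that for fixed small $\delta>0$,
\[
D_K(e_{\sigma-\delta})\subset D_K(a_K)\subset D_K(e_{\sigma+\delta})\quad\text{on }I
\]
with probability tending to $1$, and likewise for $a'_K$. The outer configurations
have laws $\nu^{\sigma-\delta}$ and $\nu^{\sigma+\delta}$. Hence the probability
that they are nested but different on $I$ is at most $2\delta|I|+o(1)$. Let
$\delta\to0$.
\end{proof}

By Proposition \ref{burke} and Kolmogorov's extension theorem, the equations
\begin{equation}
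\label{tandem}
\beta^k=D(\beta^{k+1},s^k),\qquad k\in\Z,
\end{equation}
have a solution in which each $\beta^K$ has law $\nu^\sigma$ and is independent of
$(s^k,k<K)$. Apply Proposition \ref{forget} with $a_K=\beta^K$ and with $a'_K$ equal
to a fixed configuration $a$ of density $\sigma$. We obtain
\[
\beta^0=F_\sigma(s):=\lim_{K\to\infty}D_K(a)\quad\text{in probability},
\]
which is a function of $(s^k,k\ge0)$ alone. The same argument applies to any solution
of \eqref{tandem} whose terms have density $\sigma$ and a common law. So
\emph{there is only one such solution}. Define a new sequence of servers by
\[
(\Gamma_\sigma s)^k=R(\beta^{k+1},s^k),\qquad k\in\Z.
\]

\begin{propos}
\label{shear}
The sequence $\Gamma_\sigma s$ has law $\bnu^\rho$. The configurations
$F_\sigma(\Gamma_\sigma^js)$, $j\ge0$, are functions of $(s^k,k\ge0)$, and they are
independent with law $\nu^\sigma$.
\end{propos}

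\begin{proof}
Start from the independent configurations $\beta^K,s^{K-1},\dots,s^0$ and use
Proposition \ref{burke} $K$ times. This shows that
$(\Gamma_\sigma s)^{K-1},\dots,(\Gamma_\sigma s)^0,\beta^0$ are independent with the
stated laws. Also $(\Gamma_\sigma s)^k$ depends only on $(s^i,i\ge k)$. Both claims
follow, by stationarity in $k$ and induction on $j$.
\end{proof}

\section{The HAD process}
\label{shad}

\paragraph{\bf Graphical construction}
We shall need the process for marks which are not known to be Poisson. A \emph{set
of marks} on $(0,T]$ is a set $\omega\subset\bS\times(0,T]$ with finitely many points
over each window, no two of which have the same time. A \emph{trajectory governed by}
$\omega$ is a family of configurations $(\eta_t,0\le t\le T)$ with the following
properties. On each window it is right-continuous and changes finitely often. If
$(x,t)\in\omega$ then $\eta_t=A_x\eta_{t-}$, and at all other times
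$\eta_t=\eta_{t-}$. Finally, the \emph{currents}
\[
J_t(x)=\#\{(z,u)\in\omega:\ u\le t,\ \ell(\eta_{u-},z)\le x<z\}
\]
are finite. The \emph{dual points} are
\[
\omega^*=\{(\ell(\eta_{t-},x),t):\ (x,t)\in\omega\}.
\]
If the picture is rotated through $180$ degrees, we obtain a trajectory in which
marks and dual points have changed places. Other time intervals are treated in the
same way.

A random collection of configurations, marks and trajectories is called
\emph{homogeneous} if its joint law is invariant under translations of $\bS$ and the
marks have finite intensity. In that case there is almost surely no mark at a given
time, since otherwise there would be infinitely many.

\begin{propos}
\label{constr}
Let $(\eta_0,\omega)$ be homogeneous, and let $\eta_0$ have density $\sigma>0$. There
is a unique trajectory from $\eta_0$ governed by $\omega$ which is homogeneous jointly
with them. The configuration $\eta_t$ is a function of $\eta_0$ and of the positions
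and time order of the marks in $(0,t]$. It has density $\sigma$, uniformly in $t$. The
dual points have the same spatial density as the marks.
\end{propos}

\begin{proof}
Consider first any homogeneous trajectory. By the mass transport principle, $\omega$
and $\omega^*$ have the same intensity conditionally on the translation-invariant
events. By the ergodic theorem they have the same density. Now $J_T(y)-J_T(x)$ is the
number of dual points over $(x,y]$ minus the number of marks there. So
$J_T(x)=o(|x|)$. Put $h_t=g_{\eta_0}-J_t$, whose increments count the particles of
$\eta_t$. Then $h_t(x)=\sigma x+o(|x|)$ uniformly in $t$.

A mark at $z$ replaces $h(x)$ by $\min\{h(x),h(z)-1\}$ for all $x<z$. Let $C_t(x,y)$ be
the greatest length of a chain of marks with $x<x_1<\dots<x_n\le y$ and
$t\ge t_1>\dots>t_n$. We claim that the usual formula \cite{AD,Sep} holds:
\begin{equation}
\label{var}
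h_t(x)=\min_{y\ge x}\{h_0(y)-C_t(x,y)\}.
\end{equation}
Note first that $C_T(x,y)=o(y)$ as $y\to\infty$. Indeed, a chain has at most $(y-x)/M$
steps longer than $M$ in space and at most $T/\varepsilon$ steps longer than
$\varepsilon$ in time. Every other step starts at a mark which has another mark within
distance $M$ and time $\varepsilon$. The density of such marks tends to $0$ with
$\varepsilon$, since the times are distinct.

The jump rule gives ``$\le$'' in \eqref{var}. Conversely, either $h_t(x)=h_0(x)$, or
$h_t(x)=h_{t_1-}(x_1)-1$, where $(x_1,t_1)$ caused the last jump across $x$. Continuing
in this way produces a chain. If it stops, we get ``$\ge$''. If it never stopped, we
would have $n=h_{t_n-}(x_n)-h_t(x)\sim\sigma x_n$, which is impossible. This proves
uniqueness.

For existence, define $h_t$ by \eqref{var}. For $x$ in a window, the minimum can be
restricted to a bounded set of $y$, uniformly in $t$. So on each window $h_t$ agrees
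with the evolution governed by the finitely many marks over $[-n,n]$, once $n$ is
large. The required properties follow.
\end{proof}

\subsection{Dual points}

Now let $\omega$ be a rate one Poisson process on $\bS\times\R$, and let $\iota$ denote
rotation through $180$ degrees about the origin. The following facts are Propositions 3,
5 and 6 of \cite{FM} for $\Z$, with (ii) in the form established in the proof of
Proposition 5. For $\R$ see \cite{CG,FM-had}.

\begin{propos}
\label{known}
$ $
\begin{itemize}
\item[(i)] There is an almost surely unique function $H_\rho$ such that $H_\rho(\omega)$
is a time-stationary trajectory governed by $\omega$ whose marginals are space-ergodic
with density $\rho$. The configuration $H_\rho(\omega)_t$ has law $\nu^\rho$ and depends
only on the marks up to time $t$.
\item[(ii)] Let $\Delta_\rho\omega$ be the dual points of $H_\rho(\omega)$. Then
$(\iota H_\rho(\omega),\iota\Delta_\rho\omega)$ has the same law as
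$(H_\rho(\omega),\omega)$.
\item[(iii)] The configurations $H_{\rho_0}(\omega)_t$,
$H_{\rho_1}(\Delta_{\rho_0}\omega)_t$,
$H_{\rho_2}(\Delta_{\rho_1}\Delta_{\rho_0}\omega)_t,\dots$ are independent, for any
densities $\rho_0,\rho_1,\dots$.
\end{itemize}
\end{propos}

By uniqueness, $H_\rho$ and $\Delta_\rho$ commute with translations of space and time. By
(ii), $\Delta_\rho$ preserves the Poisson law and has inverse $\iota\Delta_\rho\iota$.
Define
\[
L_\rho\omega=\big(H_\rho(\Delta_\rho^k\omega)_0,\ k\in\Z\big),
\]
which has law $\bnu^\rho$. (We number the lines in the direction opposite to that of
\cite{FM}.) The lines with $k\ge0$ depend only on the marks before time $0$, and (ii)
gives
\begin{equation}
\label{rot}
(L_\rho\,\iota\omega)^k=-(L_\rho\omega)^{-1-k}.
\end{equation}
Write $S_t\omega=\{(x,u-t):(x,u)\in\omega\}$. Convergence of sets of points will mean
vague convergence of their counting measures.

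\begin{thm}
\label{main}
Let $\bS$ be $\Z$ or $\R$, and let $\alpha=L_\rho\omega$. As $\sigma\to0$,
\begin{equation}
\label{inverse}
\big\{(x,-j\sigma):\ j\ge0,\ x\in F_\sigma(\Gamma_\sigma^j\alpha)\big\}
\longrightarrow\omega\cap\big(\bS\times(-\infty,0]\big)\quad\text{in probability}.
\end{equation}
The marks before time $0$ and the lines $(\alpha^k,k\ge0)$ are functions of each other.
So are the marks after time $0$ and the lines $(\alpha^k,k<0)$. Thus $L_\rho$ is an
isomorphism from the Poisson law to $\bnu^\rho$, which commutes with translations of $\bS$
and turns $\Delta_\rho$ into the shift of the lines.
\end{thm}

In particular, the state of the infinite multi-line process at time $t$ is obtained from
its state at time $0$ by the map $L_\rho S_tL_\rho^{-1}$.

\begin{thm}
\label{commute}
Let $\bS$ be $\Z$ or $\R$. For any two densities,
$\Delta_\rho\Delta_\sigma=\Delta_\sigma\Delta_\rho$ almost surely. For every $t\in\R$,
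$\ \Delta_\sigma^{\lfloor t/\sigma\rfloor}\omega\to S_{-t}\omega$ in probability as
$\sigma\to0$.
\end{thm}

The proof of \eqref{inverse} has two steps. We show that

1) the configurations $F_\sigma(\Gamma_\sigma^j\alpha)$ are the lines of a multi-line
process of density $\sigma$ governed by the same marks;

2) when $\sigma$ is small, these lines list the recent marks in order.

\noindent These are Propositions \ref{probe} and \ref{order}. In view of Section
\ref{sburke}, we prove them without assuming that the marks are Poisson.

\subsection{Changing the density of a multi-line process}

\begin{propos}
\label{two}
Let $(s_t)$ be governed by $\omega$, and let $(a_t)$ be governed by the dual points of
$(s_t)$. Suppose that they are jointly homogeneous, with densities $\rho$ and
$\sigma\in(0,\rho)$. Then $d_t=D(a_t,s_t)$ is governed by $\omega$, and $r_t=R(a_t,s_t)$ is
governed by the dual points of $(d_t)$. The trajectories $(r_t)$ and $(a_t)$ have the same
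dual points.
\end{propos}

\begin{proof}
The densities exist uniformly in $t$, by Proposition \ref{constr}. So for $x$ in a window,
the maximum in \eqref{Zdef} can be restricted to a bounded set of $y$, uniformly in $t$.
Hence on each window $d_t$ and $r_t$ change finitely often, and $D$ and $R$ commute with left
limits in time. Proposition \ref{jump} describes every change. It also shows that a jump of
$d$ or $r$ across a point is accompanied by a jump of $a$ or $s$ across it, so the currents
are finite.
\end{proof}

A \emph{multi-line evolution} on $[0,T]$ is a family $(\alpha^k,\omega^k)_{k\in\Z}$ in which
$\alpha^k$ is a trajectory governed by $\omega^k$ with dual points $\omega^{k+1}$. We call it
\emph{invariant} if it is homogeneous and its law is also invariant under the shift of $k$.
Write $\alpha_t=(\alpha^k_t,k\in\Z)$.

\begin{propos}
\label{probe}
Consider an invariant multi-line evolution in which $\alpha_t$ has law $\bnu^\rho$ for every
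$t$, and let $0<\sigma<\rho$. There are homogeneous trajectories $\gamma^0,\gamma^1,\dots$
such that $\gamma^0$ is governed by $\omega^0$, each $\gamma^{j+1}$ is governed by the dual
points of $\gamma^j$, and for each $t$, almost surely,
\[
\gamma^j_t=F_\sigma(\Gamma_\sigma^j\alpha_t).
\]
\end{propos}

\begin{proof}
Let $(\beta^k_0)$ be the solution of \eqref{tandem} with servers $\alpha_0$. Let $\beta^k$ be
the trajectory from $\beta^k_0$ governed by $\omega^k$, and let $\tilde\omega^k$ be its dual
points. Apply Proposition \ref{two} with $s=\alpha^k$ and $a=\beta^{k+1}$. The trajectory
$D(\beta^{k+1}_t,\alpha^k_t)$ is governed by $\omega^k$ and starts from $\beta^k_0$, so it
equals $\beta^k_t$. Thus $(\beta^k_t)$ solves \eqref{tandem} with servers $\alpha_t$. Its terms
have density $\sigma$ and a common law. By uniqueness, $\beta^0_t=F_\sigma(\alpha_t)$ and
$R(\beta^{k+1}_t,\alpha^k_t)=(\Gamma_\sigma\alpha_t)^k$.

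By the rest of Proposition \ref{two}, the trajectory $R(\beta^{k+1}_t,\alpha^k_t)$ is governed by
$\tilde\omega^k$ and has dual points $\tilde\omega^{k+1}$. These trajectories form a new
invariant multi-line evolution, whose marginals are $\bnu^\rho$ by Proposition \ref{shear}. Put
$\gamma^0=\beta^0$ and repeat the construction with the new evolution.
\end{proof}

\subsection{Reading the marks}

For a window $I$, let $\omega[I;u,t]$ be the word formed by the positions of the marks in
$I\times(u,t]$, in order of increasing time. For a configuration $\eta$, let $\eta[I]$ be the word
formed by the points of $\eta\cap I$ in \emph{decreasing} order. We shall use the following
condition on a multi-line evolution.
\begin{equation}
\label{B}
\begin{array}{l}
\text{For all $u<t$, the lines $(\alpha^k_u,k\ge0)$ are independent of}\\
\text{the family of words $\omega^0[I;u,t]$, where $I$ ranges over all windows.}
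\end{array}
\end{equation}

\begin{propos}
\label{order}
In the setting of Proposition \ref{probe}, suppose that \eqref{B} holds, and fix a window $I$.
With probability tending to $1$ as $\sigma\to0$, the word $\omega^0[I;0,T]$ is a final segment of
the left-infinite word
\[
\cdots\,\gamma^2_T[I]\,\gamma^1_T[I]\,\gamma^0_T[I].
\]
\end{propos}

\begin{proof}
Consider a trajectory $\eta$ with marks $\omega$ and dual points $\omega^*$. Call a mark $(x,t)$ with
$x\in I$ \emph{crowded} if $\eta_{t-}$ has at least two particles in $I$. We claim that if no mark is
crowded, then we have the equality of words
\begin{equation}
\label{fifo}
\eta_0[I]\ \omega[I;0,t]=\omega^*[I;0,t]\ \eta_t[I],\qquad 0\le t\le T.
\end{equation}
Only two kinds of mark affect either side. A mark to the right of $I$ with dual point in $I$ removes
the largest particle in $I$. This transfers the first letter of $\eta[I]$ to the end of the word of
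dual points, and the right side is unchanged. A mark at $x\in I$ appends $x$ to the left side. If $I$
was empty, then $\eta[I]$ becomes $x$. If $I$ held one particle $p>x$, then $\eta[I]$ becomes $px$. In
these two cases the dual point is outside $I$. If $I$ held one particle $p\le x$, then $p$ is the dual
point and $\eta[I]$ becomes $x$. In each case $x$ is appended to the right side, which proves
\eqref{fifo}.

Let $\omega_j$ be the marks governing $\gamma^j$, so that $\omega_0=\omega^0$. By Proposition
\ref{constr}, the mean number $\lambda$ of its points in $I\times(0,T]$ depends on neither $j$ nor
$\sigma$. The number $N_j(u,t)$ of its points in $I\times(u,t]$ is a function of
$\gamma^0_u,\dots,\gamma^{j-1}_u$ and of the words of $\omega^0$ on $(u,t]$. By Proposition
\ref{shear} and \eqref{B}, it is independent of $\gamma^j_u$, which has law $\nu^\sigma$. So, with
$t_i=iT/n$,
\[
\E\sum_{i=0}^{n-1}\one\{\gamma^j_{t_i}(I)\ge2\}\,N_j(t_i,t_{i+1})\le\lambda\,\sigma^2|I|^2 .
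\]
For large $n$ the sum counts every crowded mark of $\gamma^j$. By Fatou's lemma, the same bound holds
for the expected number of such marks.

Take $m=\lceil\sigma^{-3/2}\rceil$. With probability $1-O(\sigma^{1/2})$, none of the first $m$ lines
has a crowded mark. Applying \eqref{fifo} to each of them in turn, we get
\[
\gamma^{m-1}_0[I]\cdots\gamma^0_0[I]\ \omega^0[I;0,T]
=\omega_m[I;0,T]\ \gamma^{m-1}_T[I]\cdots\gamma^0_T[I].
\]
The length of $\gamma^{m-1}_T[I]\cdots\gamma^0_T[I]$ is binomial or Poisson with mean
$m\sigma|I|\to\infty$. With high probability it exceeds the length of $\omega^0[I;0,T]$, and the
result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The trajectories $H_\rho(\Delta^k_\rho\omega)$ form an invariant multi-line evolution on any time
interval. It satisfies \eqref{B}, since the lines with $k\ge0$ depend only on earlier marks. Put
$\gamma^j=F_\sigma(\Gamma^j_\sigma\alpha)$ and apply Proposition \ref{order} on $[-T,0]$ with $T$
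large. For every window $I$ and every $n$, with probability tending to $1$,
\begin{equation}
\label{agree}
\omega[I;-\infty,0]\ \text{ and }\ \cdots\gamma^1[I]\,\gamma^0[I]\ \text{ have the same last $n$ letters.}
\end{equation}

It remains to compare the times. Fix $I$ and $i$. Let $-u$ and $-u_\sigma$ be the times attached to
the $i$th letter from the end of these two words, where the letters of $\gamma^j[I]$ have time
$-j\sigma$. Take a larger window $I'$, and let $N$ and $N_\sigma$ be the ranks, counted from the end,
of the same two points in the words over $I'$. By \eqref{agree} for $I'$, we have $N=N_\sigma$ with
probability tending to $1$. For each of the two point processes in \eqref{inverse}, the number of
points in $I'\times[-v,0]$ has mean $|I'|(v+O(\sigma))$ and variance at most its mean. This number is
monotone in $v$, and the variables $u_\sigma$ are tight. Hence $N/|I'|-u$ and $N_\sigma/|I'|-u_\sigma$
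are small in probability when $I'$ is large and $\sigma$ is small. So $u_\sigma\to u$, which proves
\eqref{inverse}.

The left side of \eqref{inverse} is a function of $(\alpha^k,k\ge0)$, so these lines determine the
past marks. The statement about the future follows from \eqref{rot}. Thus the measure-preserving map
$L_\rho$ has a measurable inverse. It turns $\Delta_\rho$ into the shift by its definition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{commute}]
Let $\sigma<\rho$ and apply Proposition \ref{two} to $s=H_\rho(\omega)$ and
$a=H_\sigma(\Delta_\rho\omega)$. The trajectories $d$ and $r$ are stationary. By Propositions
\ref{known}(iii) and \ref{burke}, their marginals are $\nu^\sigma$ and $\nu^\rho$. Hence
$d=H_\sigma(\omega)$. Then $r$ is governed by $\Delta_\sigma\omega$, and it is a function of
$\Delta_\sigma\omega$ because $\Delta_\sigma$ is invertible. Hence $r=H_\rho(\Delta_\sigma\omega)$. Since
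$r$ and $a$ have the same dual points, $\Delta_\rho\Delta_\sigma=\Delta_\sigma\Delta_\rho$.

Write $\xi_\rho(\omega)=H_\rho(\omega)_0$. We have shown that
\begin{equation}
\label{square}
(D,R)\big(\xi_\sigma(\Delta_\rho\omega),\,\xi_\rho(\omega)\big)
=\big(\xi_\sigma(\omega),\,\xi_\rho(\Delta_\sigma\omega)\big).
\end{equation}
So $\xi_\sigma(\Delta^k_\rho\omega)$, $k\in\Z$, is the solution of \eqref{tandem} with servers
$L_\rho\omega$, and
\begin{equation}
\label{inter}
F_\sigma L_\rho=\xi_\sigma,\qquad \Gamma_\sigma L_\rho=L_\rho\Delta_\sigma .
\end{equation}
In particular $F_\sigma(\Gamma_\sigma^jL_\rho\omega)=(L_\sigma\omega)^j$. By \eqref{inverse} and
\eqref{rot},
\[
\Xi_\sigma(\omega):=\{(x,-j\sigma):\ j\in\Z,\ x\in(L_\sigma\omega)^j\}\longrightarrow\omega
\quad\text{in probability}.
\]
Let $m=\lfloor t/\sigma\rfloor$. Since $\Delta_\sigma^m\omega$ is Poisson, it is close in probability to
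$\Xi_\sigma(\Delta^m_\sigma\omega)$. The latter equals $S_{-m\sigma}\Xi_\sigma(\omega)$, which converges to
$S_{-t}\omega$.
\end{proof}

\section{A converse to Burke's theorem}
\label{sburke}

In this section $\bS=\Z$. Recall that, by definition, the marks of a line have distinct times, and that in
an invariant evolution they have finite intensity.

\begin{thm}
\label{rigid}
Consider an invariant multi-line evolution on $[0,T]$, in which the mean number of jumps of a line across
a bond is finite. Suppose that $\alpha_0$ has law $\bnu^\rho$, and put $\pi=L_\rho^{-1}\alpha_0$. Let
$\Lambda(t)$ be the spatial density of the marks of $\omega^0$ in $(0,t]$. Then almost surely $\Lambda$ is
continuous, and for all $k$ and $t$,
\[
\{(x,\Lambda(u)):(x,u)\in\omega^k\}=\Delta_\rho^k\pi\cap\big(\Z\times(0,\Lambda(T)]\big),
\qquad \alpha^k_t=H_\rho(\Delta^k_\rho\pi)_{\Lambda(t)}.
\]
If $\Lambda$ is not random, then $\omega^0$ is a Poisson process with intensity $d\Lambda$ at each site.
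\end{thm}

\begin{coro}
\label{converse}
Let $\omega$ be a space-stationary and ergodic set of marks in $\Z\times(0,T]$, with finite intensity and
distinct times. Run the HAD process governed by $\omega$ from an independent configuration of law
$\nu^\rho$, for one value $\rho\in(0,1)$. Suppose that the mean current is finite and that the dual points
have the same law as $\omega$. Then $\omega$ is a Poisson process, possibly inhomogeneous in time.
\end{coro}

\begin{proof}
Use the dual points to govern a second line with a new independent initial configuration, and continue in
this way. The result is a stationary sequence, which extends to $k\in\Z$. Theorem \ref{rigid} applies, and
$\Lambda$ is not random by ergodicity.
\end{proof}

To prove the theorem we have to recover the independence which, for Poisson marks, came from Proposition
\ref{known}. We obtain it by comparing the area of a box with the information entering through its
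boundary. Entropy was used to study the fixed points of a single queue by Prabhakar and Gallager
\cite{PG}.

\begin{propos}
\label{entropy}
Under the assumptions of Theorem \ref{rigid}, $\alpha_t$ has law $\bnu^\rho$ for every $t$, and \eqref{B}
holds.
\end{propos}

\begin{proof}
Write $\Ent$ for entropy and $\Inf$ for mutual information. Fix $u<t$. Consider the box formed by the lines
$0\le k<n$ and the sites $1\le x\le n$. Let $X$ and $Y$ be its contents at times $u$ and $t$.

At the time of a mark, every $\omega^k$ has one mark $x_k$, and $x_{k+1}\le x_k$. This sequence enters the
box at most once. It does so either as a mark of $\omega^0$ at one of the $n$ sites, or through a jump of one
of the $n$ lines across the bond $(n,n+1)$. Let $V$ list the entrances during $(u,t]$ in order of time. It is
a word in an alphabet of size $2n$, and its length $N$ has mean $O(n)$. Hence
\[
\Ent(V)\le\Ent(N)+\E N\,\log(2n)=O(n\log n).
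\]
The successive states of the box are determined by $X$ and $V$. In particular $Y$ is a function of $(X,V)$,
and so $\Ent(Y)\le\Ent(X)+O(n\log n)$. The same argument for the rotated evolution gives
$\Ent(X)\le\Ent(Y)+O(n\log n)$.

Take $u=0$. Let $m$ divide $n$, and cut the box into $m\times m$ blocks. By subadditivity and invariance, letting
$n\to\infty$, the entropy of a block at time $t$ is at least its entropy at time $0$. Each site is still occupied
with probability $\rho$, since the mean current is the same across all bonds. Among laws with these marginals,
the product law is the only one of maximal entropy. So $\alpha_t$ has law $\bnu^\rho$.

Now let $u$ be arbitrary. Number the blocks in order of increasing $k$, breaking ties in any way. Their contents
$X_1,X_2,\dots$ at time $u$ are independent. If the $i$th block is $[k,k+m)\times I$, put $W_i=\omega^k[I;u,t]$.
This word is determined by $V$ and the lines $0,\dots,k-1$ of $X$, hence by $V,X_1,\dots,X_{i-1}$. By the chain
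rule,
\[
\sum_i\Inf(X_i;W_i)\le\sum_i\Inf(X_i;V,X_1,\dots,X_{i-1})=\Inf(X;V)\le\Ent(V)=O(n\log n).
\]
The $(n/m)^2$ terms on the left are equal and do not depend on $n$, so they vanish. Thus $\omega^0[I;u,t]$ is
independent of the restriction of $\alpha_u$ to $[0,m)\times I$, whenever $|I|=m$. Letting $I$ increase to $\Z$
gives \eqref{B}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
By the ergodic theorem, $d\Lambda$ is the intensity of the marks at one site, conditioned on the
translation-invariant events. An atom would give a translation-invariant random time carrying a positive density of
marks. Since the times are distinct, $\Lambda$ is continuous.

By Proposition \ref{entropy}, $\alpha_T$ has law $\bnu^\rho$. Rotate the evolution, and give line $k$ the new number
$-1-k$. The rotated evolution satisfies the assumptions of the theorem, so Propositions \ref{entropy} and
\ref{order} apply to it. By \eqref{rot}, its final state is $L_\rho\,\iota\pi$. The left-infinite word in
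Proposition \ref{order} is a function of this final state, and \eqref{agree} compares the same word with the Poisson
process $\iota\pi$. Let $\sigma\to0$ and rotate back. We find that almost surely, for every window $I$,
\[
\omega^0[I;0,T]\ \text{ is an initial segment of }\ \pi[I;0,\infty].
\]

Send the $i$th mark of $\omega^0$ at each site to the $i$th point of $\pi$ at that site after time $0$. This map
preserves the time order, and its image is an initial segment of the points of $\pi$ after time $0$. Suppose that it
sends $(x,u)$ to $(x,v)$. The marks before $(x,u)$ have density $\Lambda(u)$, and the points of $\pi$ with times in
$(0,v)$ have density $v$. Hence $v=\Lambda(u)$. In the same way the image has density $\Lambda(T)$, so it contains
every point with time in $(0,\Lambda(T))$. No point of $\pi$ has time exactly $\Lambda(T)$, since a
translation-invariant random set cannot consist of one point.

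This proves the first identity for $k=0$. It holds for all $k$ by invariance, since $\Lambda$ is the same for every
line by Proposition \ref{constr}. The second identity follows from \eqref{var}. The last statement holds because
$\pi$ is Poisson.
\end{proof}

\section{Other dynamics}
\label{sother}

\subsection{The long range exclusion process}

Let $\bS=\Z$, and write $\kappa\eta(x)=1-\eta(-x)$. The map $\kappa$ turns the HAD process into the \emph{long range
exclusion process} (LREP), in which a particle at a marked site jumps to the first empty site on its right.

\begin{thm}
\label{lrep}
There is an involution $\Phi$ of the marks in $\Z\times\R$, preserving the Poisson law, such that for every
$\rho\in(0,1)$, almost surely,
\[
\xi_{1-\rho}(\Phi\omega)=\kappa\,\xi_\rho(\omega),\qquad \Phi\Delta_\rho=\Delta_{1-\rho}\Phi .
\]
The flow $\bar S_u=\Phi S_u\Phi$ commutes with $S_t$. For any $\rho_1<\dots<\rho_n$, the family
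$\big(\xi_{\rho_i}(S_t\bar S_u\omega),1\le i\le n\big)$ is a stationary coupled HAD process in $t$ for each fixed $u$,
and a stationary coupled LREP in $u$ for each fixed $t$.
\end{thm}

\begin{proof}
The queue has the following symmetry: if $(D,R)(a,s)=(d,r)$, then $(D,R)(\kappa r,\kappa d)=(\kappa s,\kappa a)$. Indeed,
$x\mapsto Z(-x-1)$ satisfies \eqref{ddef} and \eqref{skor} for the new queue, because $Z$ vanishes just before an unused
service as well as at it.

Fix $\sigma<\rho$. Using Theorem \ref{main}, put $\Phi=L_{1-\sigma}^{-1}\kappa L_\sigma$, where $\kappa$ acts on each line.
Apply the symmetry to \eqref{square}, with $\omega$ replaced by $\Delta_\sigma^j\omega$. This shows that
$\kappa\xi_\rho(\Delta^j_\sigma\omega)$, $j\in\Z$, solves \eqref{tandem} with density $1-\rho$ and servers
$\kappa L_\sigma\omega=L_{1-\sigma}\Phi\omega$. It also shows that the new servers are $\kappa L_\sigma\Delta_\rho\omega$. By
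uniqueness and \eqref{inter},
\[
\kappa\xi_\rho(\omega)=\xi_{1-\rho}(\Phi\omega),\qquad
L_{1-\sigma}\Phi\Delta_\rho\omega=L_{1-\sigma}\Delta_{1-\rho}\Phi\omega .
\]
These are the two identities of the theorem. Together they give $\Phi=L_{1-\rho}^{-1}\kappa L_\rho$. So $\Phi$ does not
depend on the density used to define it, and the choice $1/2$ shows that it is an involution.

It follows that $\bar S_u$ commutes with every $\Delta_\sigma$. By Lusin's theorem, a measurable map preserves convergence in
probability of random variables with a fixed law. So Theorem \ref{commute} shows that $\bar S_u$ commutes with $S_t$. Finally,
$\xi_\rho(S_t\omega)=H_\rho(\omega)_t$ and $\xi_\rho(\bar S_u\omega)=\kappa H_{1-\rho}(\Phi\omega)_u$. In each case all the
densities are governed by the same marks.
\end{proof}

\subsection{The sequential TASEP}

Consider the TASEP in discrete time with updates from right to left. The marks of one time step form a set $b\subset\Z$ of law
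$\nu^p$, and they are treated in decreasing order. The mark at $x$ moves a particle from $x$ to $x-1$ if it can. Following the
rule of \cite{FM}, its dual point is $x$ if the mark finds $x$ occupied, and $x+1$ otherwise. (Dual points in discrete time are
also used in \cite{MS}.) Write $M(\eta,b)=(\eta',b^*)$ for the new configuration and the dual points.

The mark at $x$ finds $x$ occupied exactly when $\eta(x)=1$ or a mark at $x+1$ found $x+1$ occupied. So $b^*$ is a set, and it
arises from $b$ by an exclusion dynamics. Namely, for each $x$ with $\eta(x)=0$, in decreasing order, a point of $b$ moves from
$x$ to $x+1$ if it can. Undoing the marks one by one shows that $M^{-1}$ is the mirror image of $M$.

We check that $M$ preserves $\nu^\rho\times\nu^p$. Once the marks to the right of $x$ have been treated, let $c(x)$ be $0$ if $x$
is empty, $1$ if it is occupied and unmarked, and $2$ if it is occupied and marked. Then
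$(c,\eta,b)=(c(x+1),\eta(x),b(x))$ determines
\[
\big(c(x),\eta'(x+1),b^*(x+1)\big)=
\begin{cases}
(1+b,\ \eta,\ 1)&\text{if }c=2,\\
\big(\eta(1+b),\ c,\ b(1-\eta)\big)&\text{if }c<2.
\end{cases}
\]
This is a permutation of the twelve triples, and it conserves $\one_{c\ge1}+\eta$ and $\one_{c=2}+b$. So it preserves the product
law under which $\eta$ and $b$ have means $\rho$ and $p$, and the values $c=0,1,2$ have weights $1$, $\frac\rho{1-\rho}$ and
$\frac{\rho}{1-\rho}\frac p{1-p}$. The chain $c(x)$ forgets its past after an unmarked site, so it has this stationary law.
Induction along the sites shows that $(\eta',b^*)$ has law $\nu^\rho\times\nu^p$.

Hence there is a stationary array $(\alpha^k_t,b^k_t)_{k,t\in\Z}$ with $M(\alpha^k_t,b^k_t)=(\alpha^k_{t+1},b^{k+1}_t)$, in which
the inputs to each rectangle of indices are independent, as are its outputs. This is the infinite multi-line process with marks
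$b^0$.

\begin{thm}
\label{tasep}
For this sequential TASEP, with $\rho,p\in(0,1)$, the marks $(b^0_t,t<0)$ and the lines $(\alpha^k_0,k\ge0)$ are functions of each
other. So are $(b^0_t,t\ge0)$ and $(\alpha^k_0,k<0)$.
\end{thm}

\begin{proof}
For fixed $k$, $(\alpha^k_t)_t$ is a stationary exclusion process driven by the independent sets $b^k_t$. For fixed $t$,
$(b^k_t)_k$ is a stationary exclusion process driven by the independent sets $\alpha^k_t$. We show by Liggett's coupling argument
\cite{Lig} that each such process $(\zeta_n)$ is a function of its earlier driving sets.

Let $(\zeta'_n)$ be a conditionally independent copy given the driving sets. The pair is stationary and translation invariant, and
$(\zeta_0,\zeta'_0)$ is independent of the later driving sets. Let $(\chi_n)$ start from $\zeta_0\cup\zeta_0'$ with the same
driving sets. By monotonicity $\chi_n\supset\zeta_n\cup\zeta'_n$. The two sides have the same intensity, so they are equal. If
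$\zeta_0$ and $\zeta_0'$ were not ordered, they would differ on some window in which they have equally many particles. With positive
probability the next steps pack this window to one side and allow no jumps across its ends. Then $\zeta_n=\zeta'_n$ on the window,
while $\chi_n$ has more particles there, a contradiction. So $\zeta_0$ and $\zeta'_0$ are ordered. They have the same density, so
by translation invariance they are equal, as required.

It follows that $(b^k_t,t<0)$ determines $(\alpha^k_t,t\le0)$ and then $(b^{k+1}_t,t<0)$. By induction $(b^0_t,t<0)$ determines
$(\alpha^k_0,k\ge0)$. Exchanging the roles of $k$ and $t$, we see that $(\alpha^k_0,k<0)$ determines $(b^0_t,t\ge0)$. The two
converses are these statements for the rotated array, which has the same law.
\end{proof}

The last argument does not pass to the limit $p\to0$. The method of Section \ref{shad} does not apply to the continuous-time TASEP
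either, because the identity for $R$ in Proposition \ref{jump} fails. Where the queue is empty and there are no arrivals, $r=s$
follows the marks themselves, while the dual points of $d$ are the marks moved by one site. We do not know whether the infinite
multi-line TASEP is deterministic in continuous time.

\end{document}
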